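\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lp}[1]{^{\langle #1\rangle}}

\title{\bf The Critical Growth of Arc Imbalance\\ in Agreement Seeking over Persistent Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Johansson showed that the persistent graph of a network decides agreement when the weights of its arcs stay within a constant ratio. This paper determines at what polynomial rate the ratio may grow. We attach a computable rational number $\kappa\ge0$ to every quasi-strongly connected digraph. Suppose that in the $k$th time window the persistent arcs have weights between $\mu_k$ and $A_k\mu_k$, where $A_k$ is non-decreasing and $A_k\mu_k$ is bounded. In discrete time, suppose also that the updates are stochastic with self-weights bounded below. If $A_k$ grows at most like $(1+\mu_0+\dots+\mu_k)^\gamma$, then agreement is reached when $\gamma\kappa<1$, and it can fail on the same graph when $\gamma\kappa>1$. The case $\gamma\kappa=1$ is not decided. For a constant ratio $A$, the worst-case accumulated weight needed to halve the disagreement is $A^{\kappa+o(1)}$. The exponent is the same in discrete and continuous time, and is always smaller than the diameter, which is the exponent in the earlier arc balance estimates. It need not be an integer: on the directed cycle with $2q$ nodes it equals $q-2+1/q$.
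\end{abstract}

{\bf Keywords:} Consensus, Persistent Graphs, Arc Balance, Convergence Rate

\section{Introduction}
In DeGroot's model \cite{degroot}, each member of a social network repeatedly replaces its belief by a weighted average of the beliefs it hears. Whether this leads to agreement is a question about products of stochastic matrices \cite{hajnal}. For time-varying networks, the classical answers require the nonzero weights to be bounded away from zero \cite{jlm,moreau}.

When weights may fade, some balance between them is needed. Shi and Johansson \cite{sj} called an arc persistent if its total weight is infinite, and assumed that the weights of any two persistent arcs stay within a constant ratio $A$. They proved that continuous-time agreement is then equivalent to quasi-strong connectivity of the persistent graph, and they characterized exponential agreement in discrete and continuous time. Their continuous-time estimate for the convergence time is of order $A^{d_0}$, where $d_0$ is the diameter. Xia et al.\ \cite{xia} proved the discrete-time equivalence, with balance required only over windows. Their contraction estimate also contains the factor $A^{-d_0}$. Aperiodic windows and delays are treated in \cite{pc}.

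A parallel line of work balances the two directions of every cut \cite{ht,mh}. The closest result to ours is due to Martin and Girard \cite{mg}. For strongly connected persistent graphs with $n$ nodes, in continuous time, they allow the ratio across cuts to grow like the power $1/\lfloor n/2\rfloor$ of the accumulated interaction. They prove that their condition is tight for a three-node example.

The aim of this paper is to find the exact exponent of admissible arc imbalance for every quasi-strongly connected graph. We define a rational number $\kappa(\G)\le d_0-1$ by finitely many linear programs. For windows of bounded weight, and with self-confidence in discrete time, we prove that $1/\kappa(\G)$ is the critical growth exponent of the ratio and that $A^{\kappa(\G)+o(1)}$ is the worst-case convergence time. The main step is to show that, on the scale of exponents, no choice of weights delays agreement longer than a schedule made of at most $n-1$ nested periodic loops.

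Several tools come from elsewhere. Calculating with exponents of small transition probabilities is standard for simulated annealing \cite{tsi}. Representing averaging by random copying is the graphical construction of the voter model \cite{liggett}. Lemma \ref{lem:restrict} adapts the width reduction argument for branching programs of Brody and Verbin \cite{bv} and Steinberger \cite{stein}. The extraction of nested loops is modeled on Simon's factorization forests \cite{simon}, and on their use by Colcombet, Daviaud and Zuleger \cite{cdz} to obtain rational growth exponents for max-plus automata. We prove the versions that we need.

Section 2 introduces the model and the exponent. Section 3 states and proves the main results. Section 4 evaluates the exponent for several classes of graphs. Sections 5 and 6 contain discussions and conclusions.

\section{Problem Definition}
Let $\G=(\V,\E)$ be a digraph without self-loops on $\V=\{1,\dots,n\}$, $n\ge2$. It is {\it quasi-strongly connected} if every node is reachable from some fixed node, called a root. Its {\it diameter} $d_0$ is the largest distance from a node to a node reachable from it.

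Node $i$ has a belief $x_i(t)\in\mathbb R$, and $W_{ij}(t)\ge0$ is the weight of the arc $(j,i)$. We consider the two updating rules
\begin{align}
x_i(t+1)&=\sum_jW_{ij}(t)x_j(t),\label{dt}\\
\dot x_i(t)&=\sum_{j\neq i}W_{ij}(t)\big[x_j(t)-x_i(t)\big].\label{ct}
\end{align}
In (\ref{ct}) the weights are locally integrable and solutions are absolutely continuous. For (\ref{dt}), an integral from $s$ to $t$ means the sum over $s,\dots,t-1$. Put $\HH(t)=\max_ix_i(t)-\min_ix_i(t)$.

\begin{defn}[\cite{sj}]
{\it Global agreement} means that $\HH(t)\to0$ for every initial time $t_0\geq 0$ and every initial state. An arc $(j,i)$, $j\ne i$, is {\it persistent} if $\int_0^\infty W_{ij}=\infty$. These arcs form the {\it persistent graph} $\G^p=(\V,\E^p)$.
\end{defn}

We next define the exponent of a quasi-strongly connected digraph $\G$. Write $i\rhd j$ if $(j,i)\in\E$, that is, if $i$ listens to $j$. Let $d(i,j)$ be the least length of a chain $i\rhd\dots\rhd j$, with $d(i,i)=0$ and with $d(i,j)=n$ if there is no chain. Then $d$ satisfies the triangle inequality.

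Maps $\V\to\V$ are composed from left to right. The {\it rank} of a map is the size of its image. For $i\ne j$, the {\it copy map} $\pi_{ij}$ sends $i$ to $j$ and fixes all other nodes. A {\it letter} is the identity or a map $\pi_{ij}$ with $i\rhd j$. For cost matrices we use the product
$$(B\otimes B')(i,j)=\min_k\{B(i,k)+B'(k,j)\},$$
and $B^n$ denotes the $n$th power for this product. We build triples $(f,B,\tau)$, consisting of a map, a cost matrix and a number, by three operations.

\begin{itemize}
\item {\it Letters.} A letter $\alpha$ gives $(\alpha,B_\alpha,0)$, where $B_\alpha(i,j)=\min_k\{d(i,k)+d(\alpha(k),j)\}$.
\item {\it Products.} $(f,B,\tau)(f',B',\tau')=(ff',B\otimes B',\max\{\tau,\tau'\})$.
\item {\it Loops.} Let $S=(g,B,\tau)$, where $gg=g$ and the image $R$ of $g$ has at least two nodes. Suppose
\begin{equation}\label{adm}
0\le s\le B^n(a,b)\quad\text{for all distinct }a,b\in R.
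\end{equation}
Let $D(a,b)$ be the minimum of $\sum_{k=1}^l\big(B^n(a_{k-1},a_k)-s\big)$ over sequences $a=a_0,\dots,a_l=b$ of distinct nodes of $R$, so that $D(a,a)=0$. Define $S\lp s=(g,B\lp s,\tau+s)$, where
$$B\lp s(i,j)=\min_{a,b\in R}\big\{B^n(i,a)+D(a,b)+B^n(b,j)\big\}.$$
\end{itemize}

By induction, all these triples satisfy $0\le B\le n$ and $B(i,f(i))=0$, and the triple $(\mathrm{id},d,0)$ of the identity letter is neutral for the product. A word $u$ of letters gives a triple $(f_u,B_u,0)$. Here $B_u$ has integer entries and vanishes only at the pairs $(i,f_u(i))$. The triples of words therefore form a finite monoid $\M$. The empty word is assigned the neutral element.

\begin{defn}
The {\it patterns} of depth $0$ are the elements of $\M$. A pattern of depth at most $k+1$ is a pattern $S$ of depth at most $k$, or a triple $uS\lp sv$ with such an $S$ and $u,v\in\M$. Let $\tau_\ast$ be the supremum of $\tau$ over patterns of depth at most $n-1$. The {\it imbalance exponent} of $\G$ is $\kappa(\G)=\tau_\ast-1$.
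\end{defn}

To interpret this, recall that row $i$ of a transition matrix of (\ref{dt}) or (\ref{ct}) is the law of a walker. It starts at $i$, runs backward in time, and jumps from $k$ to $k'$ with probability or rate $W_{kk'}$. A pattern describes a schedule of duration about $\eps^{-\tau}$, with weights between $\eps$ and $1$. Under this schedule the walker normally goes from $i$ to $f(i)$, and it ends at $j$ with probability at most about $\eps^{B(i,j)}$.

\begin{prop}\label{prop:lp}
The supremum $\tau_\ast$ is attained by a loop. The number $\kappa(\G)$ is nonnegative, rational, and computable from $\G$.
\end{prop}
\begin{proof}
There are finitely many choices for the elements of $\M$ in a pattern of depth at most $n-1$. Fix a choice for which the maps inside the loops are idempotent and non-constant. Every matrix entry in the construction is then a minimum of finitely many affine functions of the loop parameters $s_1,s_2,\dots$, with integer coefficients. So the conditions (\ref{adm}) define a rational polytope, which contains $0$ and satisfies $0\le s_k\le n$. Maximizing $\tau=\sum s_k$ over it is a linear program. The pattern $\mathrm{id}\lp1$ shows that $\tau_\ast\ge1$. Removing the outermost $u,v$ from an optimal pattern leaves a loop with the same $\tau$.
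\end{proof}

\section{Belief Evolution under Growing Imbalance}
We treat both updating rules together. The first two assumptions concern only (\ref{dt}).

\medskip
\noindent{\bf A1} {\it (Stochasticity)} $\sum_jW_{ij}(t)=1$ for all $i$ and $t$.

\noindent{\bf A2} {\it (Self-confidence)} $W_{ii}(t)\ge\eta$ for all $i$ and $t$, where $\eta>0$. For (\ref{ct}) we set $\eta=1$.

\noindent{\bf A3} {\it (Arc Balance with Growing Ratio)} There are times $0=T_0<T_1<\dots$ tending to infinity, a constant $M\ge1$, numbers $\mu_k\ge0$ and a non-decreasing sequence $A_k\ge1$ such that
$$\mu_k\le\int_{T_k}^{T_{k+1}}W_{ij}\le A_k\mu_k\le M\qquad\text{for all }k\ge0\text{ and }(j,i)\in\E^p.$$

Write $\Lambda_k=\mu_0+\dots+\mu_k$. Let $\vartheta(t)$ be the total weight of the non-persistent arcs from time $t$ on, so that $\vartheta(t)\to0$. Global agreement requires $\G^p$ to be quasi-strongly connected, with or without balance; see Proposition 1 and the necessity proof of Theorem 2 in \cite{sj}. We therefore consider only such graphs. The main results are as follows.

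\begin{thm}\label{thm1}
Let $\G$ be quasi-strongly connected, $\kappa=\kappa(\G)$ and $\gamma\ge0$. The following hold for each of (\ref{dt}) and (\ref{ct}).

(a) Suppose A1--A3 hold, $\G^p=\G$ and $A_k=O\big((1+\Lambda_k)^\gamma\big)$. If $\gamma\kappa<1$, then global agreement is achieved. The growth condition may be replaced by $\limsup_k\Lambda_k/A_k^\sigma=\infty$ for some $\sigma>\kappa$.

(b) If $\gamma\kappa>1$, there are weights satisfying A1--A3, with $\G^p=\G$ and $A_k=O\big((1+\Lambda_k)^\gamma\big)$, for which global agreement fails.
\end{thm}

\begin{thm}\label{thm2}
Let $\G$ be quasi-strongly connected and $\kappa=\kappa(\G)$. The following hold for each of (\ref{dt}) and (\ref{ct}).

(a) For every $\sigma>\kappa$ there is $C=C(\G,M,\eta,\sigma)$ such that, if A1--A3 hold and $\G^p=\G$, then
\begin{equation}\label{rate}
\HH(T_{k+1})\le\Big(2^{\,1-(\mu_l+\dots+\mu_k)/(CA_k^\sigma)}+2\vartheta(T_l)\Big)\HH(T_l)
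\end{equation}
whenever $l\le k$ and $T_l\ge t_0$.

(b) For every $\sigma<\kappa$ and all sufficiently large $A$, there are weights supported on $\G$ that satisfy A1--A3 with $\G^p=\G$ and $A_k\equiv A$, and a solution with $\HH(T_{k+1})\ge\HH(0)/2>0$ for some $k$ with $\Lambda_k\ge A^\sigma$.
\end{thm}

\begin{remark}
Constant $A_k$ covers the arc balance condition of \cite{sj}, its integral version, and the windowed arc balance of \cite{xia}. More generally, suppose in continuous time that $\mu(t)\le W_{ij}(t)\le A(t)\mu(t)$ on $\E^p$, with $A(t)$ non-decreasing. Then A3 holds for sufficiently short windows, with $A_k=A(T_{k+1})$ and $\Lambda_k=\int_0^{T_{k+1}}\mu$. The examples in the parts (b) are balanced at every instant, and have $M=1$ and, in discrete time, $\eta=1/2$. So windowed and instantaneous balance have the same exponent.
\end{remark}

\begin{remark}
Suppose $c(1+t)^{-\beta}\le W_{ij}(t)\le C$ on $\E^p$, where $0\le\beta<1$. Unit windows give $\gamma=\beta/(1-\beta)$, so Theorem \ref{thm1}(a) applies when $\beta<1/(\kappa+1)$. By Theorem \ref{thm3} below, this bound is $2/3$ for the directed cycle with four nodes and $3/7$ for the one with six nodes.
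\end{remark}

\subsection{Preliminaries}
Let $\|\cdot\|$ be the $\ell_1$ norm, and let $z^+,z^-$ be the positive and negative parts of a row vector $z$. For a stochastic matrix $P$, put
$$\delta(P)=\tfrac12\max_{i,j}\|P(i,\cdot)-P(j,\cdot)\|.$$
This coefficient is submultiplicative, and $\|zP\|\le\delta(P)\|z\|$ if the entries of $z$ sum to zero. If $\Phi(t,s)$ is the transition matrix from time $s$ to time $t$, then $\HH(t)\le\delta(\Phi(t,s))\HH(s)$. The {\it Laplacian} of weights $V(i,j)$ has off-diagonal entries $-V(i,j)$ and zero row sums.

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on the small parameter $\eps$. The terms $o(1)$ refer to $\eps\to0$ and are uniform in all indices.

\begin{lem}\label{lem:sign}
If $P$ is stochastic, then
$$\|z\|-\|zP\|=2\sum_i\min\{(z^+P)_i,(z^-P)_i\},\qquad (zP)_i^\pm\ge P(i,i)z_i^\pm-\big(\|z\|-\|zP\|\big).$$
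\end{lem}
\begin{proof}
With $p=z^+P$ and $q=z^-P$, use $|p_i-q_i|=p_i+q_i-2\min\{p_i,q_i\}$ and $(p_i-q_i)^+=p_i-\min\{p_i,q_i\}$. The negative part is symmetric.
\end{proof}

\subsection{Sharpness}
Put $h=1/(2n)$. A {\it schedule} assigns to each arc of $\G$ the weight $h$ or $h\eps$ on each of finitely many consecutive unit intervals. All other arcs have weight zero. In discrete time the self-weights are determined by A1, and are at least $1/2$.

\begin{prop}\label{prop:real}
Let $0<\tau<\tau_\ast$. There are $c>0$, a set $R$ of at least two nodes, and for every small $\eps$ a schedule of duration $\eps^{-\tau+o(1)}$ whose transition matrix satisfies $\Phi(a,a)\ge1-\eps^c$ for all $a\in R$.
\end{prop}
\begin{proof}
Take an optimal loop and multiply all its loop parameters by $\tau/\tau_\ast$. They remain in the polytope of Proposition \ref{prop:lp}. Consider an entry $B(i,j)$ with $j\ne f(i)$, in any triple of the construction. It is a concave function of the parameters, is at least $1$ when they all vanish, and is nonnegative at the optimum. Hence it is now strictly positive.

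It suffices to show that each triple $(f,B,\tau')$ of the construction has a schedule of duration $\eps^{-\tau'+o(1)}$ with
\begin{equation}\label{upper}
\Phi(i,j)\le\eps^{B(i,j)-o(1)}\quad\text{for all }i,j.
\end{equation}

{\it Letters.} For $\alpha=\pi_{pq}$, let $W_{pq}=h$ and give all other arcs of $\G$ weight $h\eps$, for a time $\ell=\lceil(n/h)\log(1/\eps)\rceil$. Call every jump of the walker other than $p\to q$ an error. The probability of at least $m$ errors is at most $(\ell\eps)^m$. The probability of staying at $p$ throughout is at most $\eps^n$. Every other trajectory from $i$ to $j$ has at least $B_\alpha(i,j)$ errors. Indeed, if it uses $p\to q$, it has at least $d(i,p)+d(q,j)$ errors. If not, it visits some $k\ne p$ and has at least $d(i,k)+d(k,j)$ errors. This gives (\ref{upper}). For the identity, give every arc of $\G$ weight $h\eps$ for one unit of time.

{\it Products.} Concatenate the two schedules, with the right factor first in time.

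{\it Loops.} Let $Q$ be the matrix of a schedule for $(g,B,\tau')$, and let $R$ be the image of $g$. Repeat this schedule $m=\lceil\eps^{-s}\log(1/\eps)\rceil$ times. Let $q(i,j)$ be the sum of the $Q$-probabilities of all paths of positive length from $i$ to $j$ whose intermediate nodes lie outside $R$.

By strict positivity, a step ends outside $R$ with probability at most $\eps^c$. So the paths longer than a suitable constant contribute at most $\eps^n$ to $q(i,j)$. If $i$ or $j$ lies in $R$, every path from $i$ to $j$ has $B$-cost at least $B^n(i,j)$: erase its cycles, and pad it to length $n$ with steps of cost zero at the endpoint in $R$. Thus $q(i,j)\le\eps^{B^n(i,j)-o(1)}$ for such pairs.

The chain observed at its visits to $R$ has transition probabilities $q$. If it goes from $a$ to $b$ in at most $m$ steps, it makes in order the transitions of some sequence $a=a_0,\dots,a_l=b$ of distinct nodes. A union bound over these sequences and the times of their transitions gives
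$$\max_{0\le t\le m}Q^t(a,b)\le\sum_{a_0,\dots,a_l}\ \prod_{k=1}^l m\,q(a_{k-1},a_k)\le\eps^{D(a,b)-o(1)}.$$
Splitting a path at its first and last intermediate visits to $R$, we obtain
$$Q^m(i,j)\le\eps^{c(m-1)}+\sum_{a,b\in R}q(i,a)\,\eps^{D(a,b)-o(1)}\,q(b,j)\le\eps^{B\lp s(i,j)-o(1)}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1}(b) and \ref{thm2}(b)]
On a schedule we use unit windows, $\mu_k=h\eps$ and $A_k=1/\eps$. Take distinct $a,b\in R$ and let $x(0)$ be the indicator vector of $a$. Then $\HH(t)\ge1/2$ whenever the entries $(a,a)$ and $(b,b)$ of $\Phi(t,0)$ are at least $3/4$.

For Theorem \ref{thm2}(b), take $\max\{0,1+\sigma\}<\tau<\tau_\ast$ and $\eps=1/A$, and repeat the schedule periodically. At the end of the first period, $\Lambda_k=A^{\tau-1+o(1)}\ge A^\sigma$.

For Theorem \ref{thm1}(b), take $1+1/\gamma<\tau<\tau_\ast$. Run in succession the schedules for $\eps=2^{-l}$, $l\ge l_0$, where $l_0$ is so large that $\prod_{l\ge l_0}(1-2^{-cl})\ge3/4$. Then $\HH\ge1/2$ at the end of every schedule. Schedule $l$ adds $2^{l(\tau-1+o(1))}$ to $\Lambda_k$. Hence all arcs of $\G$ are persistent, and during schedule $l+1$ we have $A_k=2^{l+1}=O(\Lambda_k^\gamma)$.
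\end{proof}

Proposition \ref{prop:real} also gives upper bounds on $\tau_\ast$. Let
$$\rho=\max_{i,j}\min_k\max\{d(i,k),d(j,k)\}.$$
This is the scrambling index \cite{ak} of the relation $\rhd$ with self-loops added.

\begin{lem}\label{lem:rho}
Suppose that in continuous time every schedule of duration at least $C\eps^{-\tau'}$ has $\delta(\Phi)\le1/2$, for all small $\eps$. Then $\tau_\ast\le\tau'$. In particular, $\tau_\ast\le\rho\le d_0\le n-1$.
\end{lem}
\begin{proof}
The first claim holds because the schedules of Proposition \ref{prop:real} have $\delta(\Phi)\to1$. Over a unit interval, $\Phi(i,k)\ge c\eps^{d(i,k)}$ whenever $d(i,k)<n$. Taking $k$ to be a root shows that $\rho\le d_0$. Hence $\delta(\Phi)\le1-c\eps^\rho$ over each unit interval, and the first claim applies with $\tau'=\rho$.
\end{proof}

\subsection{Sufficiency}
The parts (a) will follow from the next statement.

\begin{prop}\label{prop:main}
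For $\sigma>\kappa(\G)$ there is $\eps_0=\eps_0(\G,M,\eta,\sigma)\in(0,1]$ with the following property. Let $\eps\le\eps_0$, let A1 and A2 hold, and let all arcs outside $\G$ have weight zero. Suppose an interval consists of at least $\eps^{-1-\sigma}$ windows, on each of which every arc of $\G$ has total weight in $[\eps,M]$. Then its transition matrix satisfies $\delta(\Phi)\le1/2$.
\end{prop}

We argue by contradiction, in three steps. A counterexample is first smoothed into a product of resolvents. From this product we sample a word that is insensitive to the remaining noise. From the word we extract a pattern with $\tau>\tau_\ast$. By Lemma \ref{lem:rho} we can fix $\bar\tau$ with
$$\tau_\ast<\bar\tau<\min\{n,1+\sigma\}.$$

\begin{lem}\label{lem:smooth}
Suppose Proposition \ref{prop:main} fails. Then, along a sequence $\eps\to0$, there are an integer $N=(1+o(1))\eps^{-\bar\tau}$ and Laplacians $L_0,\dots,L_{N-1}$ with weights
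$$\eps^{1+o(1)}\le V_k(i,j)\le C\ \text{ if }i\rhd j,\qquad V_k(i,j)=\eps^n\ \text{ for all other }i\ne j,$$
such that $\Pi=(I+L_0)^{-1}\cdots(I+L_{N-1})^{-1}$ satisfies $\delta(\Pi)\to1$.
\end{lem}
\begin{proof}
Put $K=\lceil\sqrt{\log(1/\eps)}\,\rceil$, $\lambda=\eps^{n/K}$, $N=\lceil\eps^{-\bar\tau}\rceil$ and $c_0=e^{-nM/\eta}$. Then $\lambda\to0$, while $\lambda$ and $c_0^K$ are both $\eps^{o(1)}$. The transition matrix of any part of a window has diagonal entries at least $c_0$. In discrete time this follows from $\log y\ge-(1-y)/\eta$ for $\eta\le y\le1$.

Take a counterexample ending at time $t$. There is a difference $z(0)$ of two coordinate row vectors such that the non-increasing norm of $z(u)=z(0)\Phi(t,t-u)$ stays in $[1,2]$. We work in the reversed time $u$ from now on. Since $\bar\tau<1+\sigma$, there are $N+K$ consecutive windows over which $\|z\|$ falls by at most $\eps^\nu$, for a fixed $\nu>0$. Number them from $0$, and let $z_k$ be the value of $z$ at the start of window $k$. Let $F_k(i,j)$ be the integral of $z(u)_iW_{ij}$ over window $k$. Then
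$$z_k-z_{k+1}=\operatorname{div}F_k,\qquad(\operatorname{div}F)_i=\sum_{j\ne i}\big(F(i,j)-F(j,i)\big).$$
Define
$$\zeta_k=\sum_{l=0}^K\lambda^lz_{k+l},\qquad\tilde F_k=\sum_{l=0}^K\lambda^lF_{k+l},\qquad e_k=c_0^{-K-1}\big(\|z_k\|-\|z_{k+K+1}\|\big).$$
For $0\le k<N$ we have $\zeta_k-\zeta_{k+1}=\operatorname{div}\tilde F_k$. Also $\sum_{k<N}e_k\le(K+1)c_0^{-K-1}\eps^\nu=o(1)$.

Fix $k<N$ and $i\rhd j$. We claim that some $V_k(i,j)\in[c_0\lambda\eps,M/c_0]$ satisfies
\begin{equation}\label{flux}
\big|\tilde F_k(i,j)-\zeta_{k+1}(i)V_k(i,j)\big|\le C(e_k+\eps^n).
\end{equation}
The claim is unchanged if $z$ is replaced by $-z$, so assume $z_{k+K+1}(i)\ge0$. By Lemma \ref{lem:sign}, $z(u)_i^-\le e_k$ throughout the windows $k,\dots,k+K$. For $u$ in one of these windows, say $l$, the same lemma gives
$$c_0z_l(i)^+-e_k\le z(u)_i^+\le c_0^{-1}\big(z_{l+1}(i)^++e_k\big).$$
Integrating against $W_{ij}$, we obtain
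$$c_0\eps\,z_l(i)^+-Ce_k\le F_l(i,j)\le(M/c_0)\,z_{l+1}(i)^++Ce_k.$$
Put $y=\sum_{l=0}^K\lambda^lz_{k+1+l}(i)^+$, so that $|y-\zeta_{k+1}(i)|\le2e_k$. Summing and using $\lambda^K=\eps^n$ yields
$$c_0\lambda\eps\,y-C(e_k+\eps^n)\le\tilde F_k(i,j)\le(M/c_0)\,y+Ce_k.$$
This proves (\ref{flux}). For the remaining pairs $\tilde F_k(i,j)=0$, and (\ref{flux}) holds with $V_k(i,j)=\eps^n$.

It follows that $\|\zeta_k-\zeta_{k+1}(I+L_k)\|\le C(e_k+\eps^n)$. The matrices $(I+L_k)^{-1}=\int_0^\infty e^{-t}e^{-tL_k}dt$ are stochastic, and $N\eps^n\to0$. Hence $\|\zeta_0\Pi-\zeta_N\|=o(1)$. Since $\|\zeta_k-z_k\|\le4\lambda$, we get $\|z_0\Pi\|\ge\|z_0\|-o(1)$. The entries of $z_0$ sum to zero and $\|z_0\|\ge1$, so $\delta(\Pi)\to1$.
\end{proof}

For the second step, consider a sequence of at most $\eps^{-n}$ copy maps, each with its own bit. For an interval $I$ of indices, let $G_I$ be the composition of those maps in $I$ whose bit is $1$. Initially all bits are free. Fix $\beta>0$ and put $p=\eps^\beta$. In one {\it round}, each free bit independently stays free with probability $p$, and is otherwise set to a uniformly random value.

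\begin{lem}\label{lem:restrict}
There is $J=J(n,\beta)$ such that after $n-1$ rounds, with probability $1-O(\eps)$, every $G_I$ depends on at most $J$ of the free bits.
\end{lem}
\begin{proof}
Fix $I$. Say that it has {\it width $r$ with constant $J$} if it splits into consecutive pieces $I_0,\dots,I_l$, and there are sets $X_0=\V$ and $X_1,\dots,X_l\subseteq\V$ with $|X_k|=r$ for $k\ge1$, such that:
\begin{itemize}
\item $G_{I_k}(X_k)\subseteq X_{k+1}$ for $k<l$ and all values of the free bits;
\item the restriction of $G_{I_k}$ to $X_k$ depends on at most $J$ free bits, which we call relevant.
\end{itemize}
Initially $I$ has width $n$ with constant $1$. We show that a round lowers a width $r\geq 2$ by one with high probability.

Consider a piece with $0<k<l$ that has a relevant bit. Some assignment makes it non-injective on $X_k$. Otherwise all assignments give bijections $X_k\to X_{k+1}$. Flipping the bit of a map $\pi_{ij}$ affects only the points of $X_k$ that have been carried to $i$ just before this map, and by injectivity there is at most one. Two bijections cannot differ at exactly one point. So no bit would be relevant, a contradiction.

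Say that such a piece {\it collapses} if the next round sets all its relevant bits and the result is non-injective on $X_k$. Say that it {\it survives} if a relevant bit stays free. These events have probabilities at least $4^{-J}$ and at most $Jp$, and different pieces are independent. Starting from a given piece, the probability of seeing $q$ survivors before a collapse is therefore at most $(4^JJp)^q$. Take $q=\lceil(3n+1)/\beta\rceil$. Outside an event of probability $O(\eps^{2n+1})$, this happens for no starting piece.

Now cut $I$ only after the collapsed pieces. After a collapsed piece $I_k$, choose a subset of $X_{k+1}$ of size $r-1$ that contains $G_{I_k}(X_k)$. Each new piece depends only on the relevant bits of its survivors and of $I_0$ and $I_l$. So $I$ has width $r-1$ with constant $(q+2)J$.

At width $1$, the map $G_I$ is determined by the relevant bits of the last piece. A union bound over the rounds and the at most $\eps^{-2n}$ intervals completes the proof.
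\end{proof}

We say that a matrix $P$, depending on $\eps$, {\it dominates} a cost matrix $B$ if $P(i,j)\ge\eps^{B(i,j)+o(1)}$ for all $i,j$. If $P$ dominates $B$ and $P'$ dominates $B'$, then $PP'$ dominates $B\otimes B'$. A {\it factor} of a word is an occurrence of consecutive letters in it.

\begin{defn}
A {\it stable family} consists, for each $\eps$ in a sequence tending to zero, of a nonempty word $w=\alpha_1\cdots\alpha_m$ with $m\le\eps^{-n-1}$ and stochastic matrices $P_1,\dots,P_m$ such that:

(S1) $P_l$ dominates $B_{\alpha_l}$, uniformly in $l$;

(S2) $P_u(i,f_u(i))\ge9/10$ for every node $i$ and every factor $u$, where $P_u$ is the product of the matrices at the positions of $u$.
\end{defn}

Choosing one nonempty factor of $w$ for each $\eps$ gives another stable family.

\begin{lem}\label{lem:stable}
If Proposition \ref{prop:main} fails, there is a stable family with $f_w$ non-constant and $|w|\ge\eps^{-\bar\tau}/2$.
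\end{lem}
\begin{proof}
Take the weights of Lemma \ref{lem:smooth}. Consider $N$ consecutive periods with independent exponential lengths of mean one. In period $k$, {\it candidates} $\pi_{ij}$ arrive as independent Poisson processes with rates $2V_k(i,j)$, and each carries a fair bit. The composition $G$ of the candidates with bit $1$ satisfies $\mathbb P(G(i)=j)=\Pi(i,j)$. By the coupling inequality, $G$ is non-constant with probability at least $\delta(\Pi)=1-o(1)$.

Fix $\beta>0$. Generate the bits by $n$ rounds, and then give fair values to those still free. A candidate is {\it kept} if its bit is set to $1$ in one of the rounds. It is {\it residual} if its bit is set to $1$ afterwards. Given the periods, these form independent Poisson processes with rates $(1-p^n)V_k$ and $p^nV_k$. Let $\Omega$ be the event that there are at most $\eps^{-n}$ candidates and that the conclusion of Lemma \ref{lem:restrict} holds after $n-1$ rounds. The expected number of candidates is $O(N)=o(\eps^{-n})$, so $\mathbb P(\Omega)\to1$.

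Let $w$ list the kept candidates in order, with an identity letter at each boundary between two periods. Given $w$, the time gaps before, between and after its entries are independent exponential variables with rates in $[1,C]$. Split each gap at an independent $\mathrm{Beta}(1/2,1/2)$ fraction. The resulting parts are independent Gamma variables of shape $1/2$. Attach to each entry of $w$ the two adjacent parts. Let $P_l$ be the transition matrix, conditional on $w$, of the random map formed by the $l$th entry and the residual candidates in its two parts. These maps are conditionally independent. So $P_u$ is the conditional transition matrix for the time interval attached to $u$.

Each part has length in $[1,2]$ with probability at least $c$. Thus its residual candidates carry $i$ to $j$ with probability at least $c(p^n\eps^{1+o(1)})^{d(i,j)}$. When $d(i,j)=n$, this uses the weight $V_k(i,j)=\eps^n$. Since $B_\alpha\le n$, for small $\eps$ we get
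\begin{equation}\label{s1}
P_l(i,j)\ge\eps^{B_{\alpha_l}(i,j)+2n^2\beta}
\end{equation}
whenever the $l$th entry $\alpha_l$ is a letter.

Next condition on the periods, the candidates and their times, the first $n-1$ rounds, the set of kept candidates, and the splitting points. These data determine $w$, the event $\Omega$, and the interval of candidates attached to each factor. Each candidate is residual with conditional probability at most $p/(1+p)\le p$. On $\Omega$, the residual candidates can change the map of a given interval only if one of $J$ specified candidates is residual. Consequently
$$P_u(i,f_u(i))\ge1-Jp-\mathbb P(\Omega^c\mid w)\quad\text{for all }u,i,\qquad\mathbb P(G\ne f_w)\le Jp+\mathbb P(\Omega^c).$$

A candidate that is not a letter occurs with probability $O(N\eps^n)=o(1)$. Also $\mathbb P(\Omega^c\mid w)\le1/20$ with probability $1-o(1)$, by Markov's inequality. So for small $\eps$, some outcome $w$ is a word of letters with $N-1\le|w|\le\eps^{-n-1}$ and $f_w$ non-constant, for which (S2) and (\ref{s1}) hold. Finally let $\beta$ run through $1,1/2,1/3,\dots$, choosing a sufficiently small $\eps$ each time. This gives (S1).
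\end{proof}

The third step uses two consequences of stability.

\begin{lem}\label{lem:two}
In a stable family the following hold.

(a) $P_u$ dominates $B_u$, uniformly over the nonempty factors $u$.

(b) Let $U=v_0u_1v_1\cdots u_mv_m$ be a factor, and suppose that the maps of all $u_k$ and $v_k$ fix two distinct nodes $a,b$. Then $P_U(a,b)\ge\frac14\sum_kP_{u_k}(a,b)$.
\end{lem}
\begin{proof}
(a) Take a path through the letters of $u$ whose cost is $B_u(i,j)\le n$. At most $n$ of its steps have positive cost, and we apply (S1) to these. The others form at most $n+1$ runs that follow the maps of the letters, and we apply (S2) to each run.

(b) Run the Markov chain with matrices $P_l$ along $U$, starting at $a$. Let $Z$ count the indices $k$ for which it is at $a$ just before $u_k$ and at $b$ just after. Put $\Sigma=\sum_kP_{u_k}(a,b)$. The Markov property gives $\mathbb EZ^2\le\Sigma+\Sigma^2$. Applying (S2) before and after $u_k$ gives $\mathbb E[Z;\text{ the chain ends at }b]\ge0.81\,\Sigma$. By the Cauchy--Schwarz inequality,
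$$P_U(a,b)\ge\frac{\Sigma}{2(1+\Sigma)}.$$
By (S2) the left side is at most $1/10$. Hence $\Sigma\le1$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:extract}
Suppose that in a stable family $f_w$ has rank at least $r$, where $2\le r\le n$. Then there is a pattern $(f,B,\tau)$ of depth at most $n-r+1$ such that, along a subsequence, $f_w=f$, $P_w$ dominates $B$, and $|w|\le\eps^{-\tau-o(1)}$.
\end{lem}
\begin{proof}
We use downward induction on $r$, and pass to subsequences freely. In particular, objects chosen from finite sets may be taken independent of $\eps$. We may assume that $f_w$ has rank exactly $r$. Every factor then has rank at least $r$.

Cut $w$ into {\it blocks}. Each block is the shortest nonempty prefix of the remaining word that has rank $r$, or the whole remaining word if there is no such prefix. A block is a single letter, or a word of rank greater than $r$ followed by a letter. When $r=n$, only the first case occurs. By (S1) and the induction hypothesis, any choice of one block for each $\eps$ satisfies the conclusion with a pattern of depth at most $n-r$.

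The {\it type} of a block $y$ consists of the map of the prefix of $w$ preceding $y$, the map $f_y$, and the integers $\lfloor\log_2|y|\rfloor$ and $\lfloor\log_2P_y(i,j)\rfloor$ for all $i,j$. By Lemma \ref{lem:two}(a), the number of types is at most a power of $\log(1/\eps)$. Let $y_1,\dots,y_m$ be the blocks, in order, of a type with the largest total length. Let $S=(f_{y_1},B,\tau)$ be a pattern of depth at most $n-r$ for $y_1$. Then all $P_{y_k}$ dominate $B$ uniformly, and
\begin{equation}\label{len}
|w|\le m\,\eps^{-\tau-o(1)}.
\end{equation}

If $m$ is bounded, multiply $S$ on the two sides by the elements of $\M$ given by the words before and after $y_1$. By Lemma \ref{lem:two}(a), this pattern has the required properties. Empty words cause no difficulty here or below, since their triple is neutral.

Otherwise we may assume $m\to\infty$ and $m=\eps^{-s+o(1)}$ with $s\ge0$. The common prefix map of the $y_k$ has rank $r$, since $y_2$ is preceded by a block of rank $r$. Let $R$ be its image. For $k<k'$, the factor from the start of $y_k$ to the start of $y_{k'}$ fixes $R$ pointwise, because the two prefix maps agree. This factor also has rank $r$. So its map is idempotent with image $R$.

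Color the pair $k<k'$ by the element of $\M$ given by the word strictly between $y_k$ and $y_{k'}$. Divide the indices into consecutive groups of a large constant size. By Ramsey's theorem, each full group contains indices $k_0<\dots<k_n$ whose pairs all have one color. Some color $v$ occurs in this way in $m'\ge cm$ groups. Write $Sv=(g,\bar B,\tau)$, so that $g$ is idempotent with image $R$.

In each of these groups, take the factor from the start of $y_{k_0}$ to the start of $y_{k_n}$. We obtain disjoint factors $u_1,\dots,u_{m'}$ with map $g$ whose matrices dominate $\bar B^n$. The words between them fix $R$ pointwise. Let $U$ run from the start of $u_1$ to the end of $u_{m'}$. Then $f_U=g$. Cutting at endpoints of the $u_k$, write
$$U=u_1U_1\cdots U_nu_{m'},$$
where each $U_l$ contains at least $m'/(2n)$ of the $u_k$. For distinct $a,b\in R$, Lemma \ref{lem:two}(b) gives
$$1\ge P_{U_l}(a,b)\ge\eps^{\bar B^n(a,b)-s+o(1)}.$$
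Thus (\ref{adm}) holds and the loop $(Sv)\lp s$ is defined. Since also $P_{U_l}(a,a)\ge9/10$, we have $P_{U_1\cdots U_n}(a,b)\ge\eps^{D(a,b)+o(1)}$ for all $a,b\in R$. Therefore $P_U$ dominates $\bar B\lp s$.

Multiply $(Sv)\lp s$ by the elements of $\M$ given by the words before and after $U$. The resulting pattern has depth at most $n-r+1$, map $f_w$ and last component $\tau+s$. Lemma \ref{lem:two}(a) and (\ref{len}) complete the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
If it fails, apply Lemma \ref{lem:extract} with $r=2$ to the family of Lemma \ref{lem:stable}. This gives a pattern of depth at most $n-1$ with $\tau\ge\bar\tau>\tau_\ast$, contrary to the definition of $\tau_\ast$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Delete the non-persistent arcs, adding their weights to the diagonal in discrete time. By variation of constants, or telescoping, each row of $\Phi(T_{k+1},T_l)$ changes by at most $2\vartheta(T_l)$ in norm. So $\delta$ changes by at most $2\vartheta(T_l)$, and it suffices to treat weights supported on $\G$.

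Take $\eps_0$ from Proposition \ref{prop:main}, with $M+1$ in place of $M$. For $m\ge0$, consider a run of windows $j$ with $2^{m-1}<A_j\le2^m$, and put $\eps=\eps_02^{-m}$. Merge consecutive windows until their $\mu_j$ first sum to at least $\eps$. In a merged window, every arc has weight between $\eps$ and $2^m\eps+M\le M+1$. Its $\mu_j$ sum to at most $C\eps$, because $\mu_j\le M/A_j$. By Proposition \ref{prop:main}, there is $C_1$ such that the run has $\delta\le1/2$ once $\sum\mu_j\ge C_12^{m\sigma}$.

Since $\sigma>0$, the sum of these thresholds over $0\le m\le\lceil\log_2A_k\rceil$ is at most $C_2A_k^\sigma$. The sequence $A_j$ is non-decreasing. So any run of windows with indices at most $k$ and $\sum\mu_j\ge C_2A_k^\sigma$ contains a run of the preceding kind that reaches its threshold, and hence has $\delta\le1/2$. The windows $l,\dots,k$ contain at least $(\mu_l+\dots+\mu_k)/(C_2A_k^\sigma+M)-1$ disjoint such runs. Submultiplicativity gives (\ref{rate}).
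\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Suppose $\limsup_k\Lambda_k/A_k^\sigma=\infty$ for some $\sigma>\kappa$. Since $\HH$ is non-increasing, (\ref{rate}) gives $\lim_t\HH(t)\le2\vartheta(T_l)\HH(t_0)$ for all large $l$. So the limit is zero.

Now suppose $A_k=O((1+\Lambda_k)^\gamma)$ and $\gamma\kappa<1$. Then $\Lambda_k\to\infty$, since otherwise $A_k$ would be bounded and no arc would be persistent. The previous case applies with any $\sigma>\kappa$ such that $\gamma\sigma<1$.
\end{proof}

\section{Values of the Imbalance Exponent}
The linear programs that define $\kappa$ are very numerous, but the exponent has a closed form for several classes of graphs.

\begin{thm}\label{thm3}
Let $\G$ be quasi-strongly connected.

(a) $0\le\kappa(\G)\le\rho-1\le d_0-1$. If $\G$ is strongly connected, then $\kappa(\G)\le\lfloor n/2\rfloor-1$.

(b) If $\G$ has no directed cycle, then $\kappa(\G)=0$.

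(c) If the reverse of every arc is an arc, then $\kappa(\G)=\lceil d_0/2\rceil-1$.

(d) If $\G$ is a directed cycle with $n\ge3$ nodes, then $\kappa(\G)=q-1$ for $n=2q+1$, and $\kappa(\G)=q-2+1/q$ for $n=2q$.
\end{thm}
\begin{proof}
(a) The first part follows from Proposition \ref{prop:lp} and Lemma \ref{lem:rho}. In a strongly connected graph, each set $\{k:d(i,k)\le\lfloor n/2\rfloor\}$ has more than $n/2$ nodes. Any two of these sets meet, so $\rho\le\lfloor n/2\rfloor$.

(b) Every node other than the root listens to some node. Under any schedule, the walker is therefore absorbed at the root after at most $n-1$ jumps, each occurring at rate at least $h\eps$. Lemma \ref{lem:rho} applies with $\tau'=1$.

For (c) and (d), note that in a strongly connected graph $B_u(i,j)$ is the least number of errors taking a walker from $i$ to $j$. Here the walker obeys the letters of $u$, and an error is an extra step along $\rhd$ before, between or after the letters.

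(c) A midpoint of a shortest path shows that $\rho\le q:=\lceil d_0/2\rceil$. Choose $a,b$ at distance $d_0$. List the other nodes in order of decreasing distance from $\{a,b\}$. Let the word $u$ send each of them in turn to a neighbor closer to $\{a,b\}$. Then $f_u$ is idempotent with image $\{a,b\}$.

If $d(i,a)<q$, then $d(i,b)\ge q$. Hence no letter of $u$ increases $\min\{d(\cdot,a),q\}$, and an error increases it by at most one. Thus $B_u^n(a,b)\ge q$, and likewise $B_u^n(b,a)\ge q$. The loop $u\lp q$ gives $\tau_\ast\ge q$.

(d) Label the nodes modulo $n$ so that $i\rhd i+1$. Write $\pi_i=\pi_{i,i+1}$ and $q=\lfloor n/2\rfloor$. Put tokens at $0$ and $q$, and let
$$u=\pi_q\pi_0\,\pi_{q+1}\pi_1\cdots\pi_{q+n-1}\pi_{n-1}.$$
Each letter advances one token, and each token goes once around the cycle. Any other walker waits until a token arrives and then follows it. So $f_u$ is idempotent with image $\{0,q\}$.

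A walker that passes from one token to the other makes an excursion between them during which it is on neither token. During the excursion it is moved only by errors. Their number is the forward gap between the tokens at its departure, plus the number of moves of the target token during the excursion.

If $n=2q+1$, both gaps are always at least $q$. So $u\lp q$ is defined, and (a) gives $\tau_\ast=q$.

Let $n=2q$. The matrix of $\mathrm{id}\lp{1/q}$ is $(1-1/q)d$. In powers of $S=\mathrm{id}\lp{1/q}u$, errors therefore cost $1-1/q$ between copies of $u$, and $1$ inside them. An excursion with at least $q$ errors costs at least $q-1$. An excursion with fewer errors has exactly $q-1$ of them, all between two consecutive letters $\pi_{q+l}$ and $\pi_l$, so it also costs $q-1$. Hence $S\lp{q-1}$ is defined and $\tau_\ast\ge q-1+1/q$.

For the reverse inequality, Lemma \ref{lem:rho} reduces the problem to showing $\delta(\Phi)\le1-c\eps^{q-1}$ over every interval of length $\eps^{-1/q}+1$ in a continuous-time schedule. Let $z$ evolve in reversed time from the difference of the coordinate vectors of $i$ and $j$. We must show that $\|z\|$ falls by $c\eps^{q-1}$, and may assume $\|z\|\ge1$ throughout. The sets $H^\pm=\{k:\pm z_k\ge1/(2n)\}$ are then nonempty.

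Suppose that at some time up to $\eps^{-1/q}$, a node of $H^+$ and a node of $H^-$ are not antipodal. One is within distance $q-1$ of the other. By Lemma \ref{lem:sign}, the norm falls by $c\eps^{q-1}$ in the next unit of time.

Otherwise $H^+$ and $H^-$ are antipodal singletons up to time $\eps^{-1/q}$, and by continuity they remain $\{i\}$ and $\{j\}$. Since $z_j<0$, the other coordinates of $z$ are bounded above by the law of a walker started at $i$ and killed at $j$. So $\|z^+\|=\|z\|/2$ falls by at least the probability that this walker makes $q$ jumps. This is at least the probability that a Poisson variable of mean $h\eps^{1-1/q}$ is at least $q$, which is at least $c\eps^{q-1}$.
\end{proof}

\section{Discussions}
\subsection{Relation to Earlier Balance Conditions}
For locally integrable weights, the case $\gamma=0$ of Theorem \ref{thm1}(a) contains the sufficiency part of \cite[Theorem 2]{sj}. It also contains that of \cite[Theorem 1(i)]{xia}. Theorem \ref{thm2} replaces the order $A^{d_0}$ in \cite[Theorem 3]{sj} by $A^{\kappa+o(1)}$. The new exponent is smaller for every graph and cannot be lowered for any graph. The constants in \cite{sj,xia} are explicit, whereas our proof gives no explicit value for $C$ in (\ref{rate}).

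Consider continuous time, a strongly connected persistent graph, no other arcs, and instantaneous arc balance. Bounding the ratio across cuts by $n^2A(t)$ in \cite[Theorem 3]{mg} gives agreement for $\gamma\le1/\lfloor n/2\rfloor$. By Theorem \ref{thm3}(a), the range $\gamma\kappa<1$ is strictly larger for every such graph. For a bidirectional star, for example, every polynomial growth is allowed. On the other hand, the results of \cite{ht,mg,mh} apply to systems whose cuts are balanced although their arcs are not, and Theorem \ref{thm1} does not contain them.

\subsection{Constant vs.\ Time-varying Weights}
The exponent cannot be found from constant weights. Take constant weights on a directed cycle in continuous time, and let the smallest one, $\mu$, be the weight with which node $k$ listens. From any start, the walker is at $k$ at time $1/\mu$ with probability at least a constant depending only on $n$. The disagreement is therefore halved in time $O(1/\mu)$, whatever the ratio $A$. With time-varying weights in $[\mu,A\mu]$, Theorems \ref{thm2} and \ref{thm3} give the time $A^{q-2+1/q+o(1)}/\mu$ for $n=2q$. The slow schedules rotate two opposing beliefs around the cycle, and the fraction $1/q$ comes from the best length of the pause between rotations.

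\section{Conclusions}
For windows of bounded weight, and with self-confidence in discrete time, a single computable rational invariant of the persistent graph gives both the critical growth exponent of arc imbalance and the exponent of the worst-case convergence time. The behavior at $\gamma\kappa=1$, the size of the factor $A^{o(1)}$, and the computational complexity of $\kappa$ are left open.

\begin{thebibliography}{99}
\bibitem{sj} G. Shi and K. H. Johansson, The role of persistent graphs in the agreement seeking of social networks, arXiv:1112.1338, 2011.
\bibitem{degroot} M. H. DeGroot, Reaching a consensus, {\it J. Amer. Statist. Assoc.}, 69, 1974.
\bibitem{hajnal} J. Hajnal, Weak ergodicity in non-homogeneous Markov chains, {\it Proc. Cambridge Philos. Soc.}, 54, 1958.
\bibitem{jlm} A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, {\it IEEE Trans. Automat. Control}, 48, 2003.
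\bibitem{moreau} L. Moreau, Stability of multiagent systems with time-dependent communication links, {\it IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{xia} W. Xia, G. Shi, Z. Meng, M. Cao and K. H. Johansson, Persistent flows and non-reciprocal interactions in deterministic networks, arXiv:1705.07532, 2017.
\bibitem{pc} A. V. Proskurnikov and G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, {\it IEEE Trans. Automat. Control}, 68, 5301--5316, 2023.
\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, arXiv:1102.2361, 2011.
\bibitem{mh} S. Martin and J. M. Hendrickx, Continuous-time consensus under non-instantaneous reciprocity, arXiv:1409.8332, 2014.
\bibitem{mg} S. Martin and A. Girard, Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights, arXiv:1105.2755, 2011.
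\bibitem{tsi} J. N. Tsitsiklis, Markov chains with rare transitions and simulated annealing, {\it Math. Oper. Res.}, 14, 1989.
\bibitem{liggett} T. M. Liggett, {\it Interacting Particle Systems}, Springer, 1985.
\bibitem{bv} J. Brody and E. Verbin, The coin problem and pseudorandomness for branching programs, {\it Proc. FOCS}, 2010.
\bibitem{stein} J. Steinberger, The distinguishability of product distributions by read-once branching programs, {\it Proc. IEEE Conf. Computational Complexity}, 2013.
\bibitem{simon} I. Simon, Factorization forests of finite height, {\it Theoret. Comput. Sci.}, 72, 1990.
\bibitem{cdz} T. Colcombet, L. Daviaud and F. Zuleger, Size-change abstraction and max-plus automata, {\it Proc. MFCS}, LNCS 8634, 208--219, 2014.
\bibitem{ak} M. Akelbek and S. Kirkland, Coefficients of ergodicity and the scrambling index, {\it Linear Algebra Appl.}, 430, 2009.
\end{thebibliography}

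\end{document}
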